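# False Discovery Proportion control with fewer samples than effects: a ceiling for aggregated Knockoffs and a way past it

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs can bound the False Discovery Proportion (FDP) in conditional variable selection, and several draws are often aggregated in the hope of gaining power. We determine how far this can go when effects outnumber samples. Consider a linear model with weakly dependent features, Gaussian noise of variance $\sigma^2$, and $m$ coefficients $\xi_j/\sqrt m$, where the $\xi_j$ are bounded and i.i.d. Suppose that there are $n\le m^\gamma$ samples, with $\gamma<1$. Asymptotically, no procedure that remains valid for exchangeable samples can certify an FDP below $\lambda_0=1-(\mathbb E\xi)^2/(\mathbb E\xi^2+\sigma^2)$ on a set of order $m$ variables, except with its nominal error probability. This covers every guarantee derived from Knockoff symmetry or conditional randomization, for any statistic, number of draws and aggregation scheme. The constant is attained for independent Gaussian features.

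The Model-X assumptions themselves allow much more. We construct a post hoc FDP bound that is valid in finite samples for i.i.d. data with a known feature law and an arbitrary response. Suppose that the features are non-degenerate and that equal effects fill one of polynomially many candidate regions. Then this bound certifies a vanishing FDP once $n\gg\sqrt m\log m$, whereas Knockoffs need $m^{1-o(1)}$ samples to reach any level below $\lambda_0$. For general bounded effects we prove matching upper and lower bounds.

## 1 Introduction

In brain imaging and genomics, an outcome may depend on a very large number of variables, each with a small effect. A cognitive task may involve a region of thousands of voxels, while the study includes a few hundred subjects. No single voxel can be shown to matter given all the others. One may still hope to select the region and guarantee that most of its voxels matter. This is a statement about the False Discovery Proportion (FDP).

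Model-X Knockoffs [3, 6] are the standard tool for conditional inference of this kind. They require the law of the features and assume nothing about the response. Blain, Thirion, Grisel and Neuvial [4] proposed KOPI, which combines post hoc FDP bounds with an arbitrary aggregation of Knockoff draws. They report that the aggregation scheme affects power substantially, and they leave the theoretical study of false negatives open.

Two questions follow. How small an FDP can aggregated Knockoffs certify, with the best statistic, the best scheme and unlimited draws? And can another method do better under the same assumptions?

In this work we answer both questions for linear signals whose number of effects exceeds the sample size by a polynomial factor. Our starting point is that Knockoff guarantees never use the fact that each response is generated from its own row of the design. This has a large cost. We show that a linear model can be imitated, in total variation, by an exchangeable mechanism that ignores any fraction $a<\lambda_0$ of the columns. A procedure that must be valid for this mechanism cannot declare those columns relevant.

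After a refresher on Knockoffs, Sections 4.1 and 4.2 establish this ceiling. Section 4.3 constructs a bound that does use the independence of the samples. Section 4.4 shows that it passes the ceiling at the optimal sample sizes. Section 5 gives examples, and the longer proofs are in the Appendix.

## 2 Related work

Knockoff procedures with high-probability guarantees include the $k$-FWER procedure of [12] and the simultaneous FDP bounds of [4, 13, 17]. Aggregation across draws was developed in [20, 21, 22]. The reference families behind KOPI come from [5], and families of fixed spatial regions from [9].

The power of Knockoffs and of the conditional randomization test (CRT) has mostly been studied when $n$ is proportional to the dimension [1, 24, 25]. Li and Fithian [18] bound the power of every fixed-X Knockoff filter. Their obstruction comes from correlation, and Bonferroni's procedure escapes it. Ours is present for independent features and also applies to aggregated draws and to the CRT. Katsevich and Ramdas [14] show that, for one hypothesis and a point alternative, a CRT is most powerful among conditionally valid tests. Our results show that this optimality does not extend to FDP control when the whole feature law is known.

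Sections 4.3 and 4.4 build on the method of moments. Kong and Valiant [15] estimate explained variance from a sublinear number of samples by U-statistics, with thresholds of the form $m^{1-1/k}$. Fan, Shen, Wang and Wu [10] estimate the law of the coefficients of a linear model in the sublinear regime. We borrow this idea, and make the resulting confidence statement valid for every response law. Carpentier and Verzelen [7] obtain minimax rates for testing sparsity in a linear model when the null sparsity is below $n$. We work above $n$, where their worst-case separation is infinite. Lower bounds by moment matching go back at least to [16], and the link between moments and maximal point masses is classical [2].

The main new ingredient is the imitation result, Theorem 2. Its proof is a Cornish–Fisher correction [8] in growing dimension, restricted to use only a random subset of the columns.

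## 3 Refresher on Knockoffs

**Notation.** We write $[p]=\{1,\dots,p\}$. The design $\mathbf X\in\mathbb R^{n\times p}$ has rows $\mathbf x_i$ and columns $\mathbf X_j$. A generic row is $\mathbf x=(x_1,\dots,x_p)$. Tensors carry the Euclidean inner product and norm. Constants $C$ may change from line to line and never depend on $n$, $m$ or $p$.

**Problem setup.** The rows of $\mathbf X$ are i.i.d. with a known law. A *mechanism* is a conditional law of $\mathbf y\in\mathbb R^n$ given $\mathbf X$. Its null set is
$$\mathcal H_0=\{j:\ \mathbf y\perp \mathbf X_j\mid \mathbf X_{-j}\}.$$
The mechanism is *i.i.d.* if the pairs $(\mathbf x_i,y_i)$ are i.i.d. This is the usual Model-X setting, and $\mathcal H_0$ is then the usual null set. The mechanism is *exchangeable* if these pairs are exchangeable.

**Definition 1 (Certificate).** A certificate is a set $\hat S\subset[p]$ and a number $\hat V\ge0$, computed from the data and possibly from independent randomness. It is *i.i.d.-valid* at level $\alpha$ if
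$$\mathbb P\big(|\hat S\cap\mathcal H_0|\le \hat V\big)\ge1-\alpha$$
for every i.i.d. mechanism. It is *exchangeably valid* if this holds for every exchangeable mechanism.

FDP control at level $q$ is the case $\hat V=q|\hat S|$. A post hoc bound is a random function $V$ such that, with probability at least $1-\alpha$, $|S\cap\mathcal H_0|\le V(S)$ for all $S$. It yields the certificate $(\hat S,V(\hat S))$ for any selection rule.

**Knockoffs.** A Knockoff matrix $\tilde{\mathbf X}$ is generated from $\mathbf X$ without looking at $\mathbf y$, in such a way that swapping $\mathbf X_j$ and $\tilde{\mathbf X}_j$ preserves the law of $(\mathbf X,\tilde{\mathbf X})$. Knockoff guarantees rest on the following property [6], which holds for any mechanism.

**Proposition 1.** *For every mechanism and every $j\in\mathcal H_0$, swapping $\mathbf X_j$ and $\tilde{\mathbf X}_j$ preserves the law of $(\mathbf X,\tilde{\mathbf X},\mathbf y)$.*

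*Proof.* The swap preserves the law of $(\mathbf X,\tilde{\mathbf X})$. The law of $\mathbf y$ given this pair depends only on $\mathbf X_{-j}$, which the swap leaves unchanged. ∎

**Aggregation schemes.** Any certificate whose validity is deduced from Proposition 1, applied to any number of draws, is therefore exchangeably valid. The deduction may also use the law of $\mathbf X$, conditional resampling of null columns, and permutations of the samples. The class thus contains the bounds of [12, 13, 17], the single-draw bound of [4, Theorem 1], and closed testing with CRTs. In the same way, the False Discovery Rate (FDR) guarantees of [6, 21] hold for exchangeable mechanisms.

The aggregated calibration of [4] simulates the draws independently, although they share $(\mathbf X,\mathbf y)$. Proposition 1 does not provide this independence, and we neither use nor assert that guarantee. Our results apply to every exchangeably valid calibration of the aggregated statistics.

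## 4 Main contribution: the limits of FDP control with few samples

Validity is always required over a whole class of mechanisms. Power is measured in the following model. Fix a compactly supported probability measure $\nu$ on $\mathbb R$, with moments $\nu_k$, and fix $\sigma>0$. For a region $R\subset[p]$ of size $m$, let
$$\mathbf y=\frac1{\sqrt m}\sum_{j\in R}\xi_j\mathbf X_j+\sigma\mathbf z,\qquad \xi_j\overset{\text{i.i.d.}}{\sim}\nu,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_n),\tag{1}$$
with $\boldsymbol\xi$, $\mathbf X$ and $\mathbf z$ independent. Given $\boldsymbol\xi$, this is an i.i.d. mechanism. Limits are taken as $m\to\infty$, with $\alpha\in(0,1)$ fixed and $p\ge m$ arbitrary.

**Assumption A (Weak dependence).** The features have mean $0$ and variance $1$. For every $k\ge2$ there is a constant $C_k$, independent of $p$, such that their joint cumulants satisfy
$$\max_{j}\sum_{j_2,\dots,j_k}\big|\operatorname{cum}(x_j,x_{j_2},\dots,x_{j_k})\big|\le C_k .$$

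This holds for Gaussian features whose correlation matrix has bounded absolute row sums, such as the Toeplitz design of [4]. It also holds for independent standardized features with uniformly bounded moments of each order.

### 4.1 A ceiling for every aggregation scheme

Define
$$\lambda_0=1-\frac{\nu_1^2}{\nu_2+\sigma^2}\in(0,1].$$

**Theorem 1 (Ceiling).** *Suppose that Assumption A holds and that $n\le m^\gamma$ for a fixed $\gamma<1$. In model (1), every exchangeably valid certificate satisfies, for all $\varepsilon>0$,*
$$\limsup_{m\to\infty}\ \mathbb P\big(\hat V<\lambda_0|\hat S|-\varepsilon m\big)\le\alpha .\tag{2}$$
*This holds even if the certificate is designed with knowledge of $R$, $\nu$ and $\sigma$.*

The certified proportion of true discoveries is thus capped at $1-\lambda_0$, and the cap does not move as $\gamma$ approaches $1$. If the effects have mean zero, the cap is zero at every fixed noise level.

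**Corollary 1 (False negatives).** *In the setting of Theorem 1, let $\varepsilon>0$.*

1. *If $\hat S$ controls the FDP at level $q<\lambda_0$ with probability $1-\alpha$ for all exchangeable mechanisms, then $\limsup\mathbb P(|\hat S|\ge\varepsilon m)\le\alpha$.*
2. *If $\hat S$ controls the FDR at level $q$ for all exchangeable mechanisms, then $\limsup\mathbb P(|\hat S|\ge\varepsilon m)\le q/\lambda_0$.*

In the first case, the asymptotic power is no larger than that of a rule which ignores the data and selects everything with probability $\alpha$. Both results are proved in Section 4.2. We first check that the constant cannot be improved.

**Proposition 2 (The ceiling is attained).** *Let $\mathbf x\sim\mathcal N(0,\mathbf I_p)$ and $n\ge2$. Put $\mathbf u=m^{-1/2}\sum_{j\in R}\mathbf X_j$ and*
$$\hat V=m\,\min_{c\in\mathbb R}\|\mathbf u-c\mathbf y\|^2\big/\chi^2_{n-1}(\alpha),$$
*where $\chi^2_{n-1}(\alpha)$ is the lower $\alpha$-quantile. Then $(R,\hat V)$ is valid for every mechanism. In model (1), $\hat V/m\to\lambda_0$ in probability as $n,m\to\infty$.*

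*Proof.* Let $A=R\cap\mathcal H_0$, which we may assume nonempty. Resampling the columns of $A$ one after the other preserves the law of $(\mathbf X,\mathbf y)$. Hence $\mathbf X_A$ is independent of $(\mathbf X_{-A},\mathbf y)$. Given the latter, $\mathbf u$ is a fixed vector plus $\mathcal N(0,\frac{|A|}m\mathbf I_n)$ noise.

The minimum is at least the squared norm of the projection of $\mathbf u$ on a hyperplane orthogonal to $\mathbf y$. This is $|A|/m$ times a noncentral $\chi^2_{n-1}$ variable, which stochastically dominates a central one. Validity follows.

In model (1), given $\boldsymbol\xi$, the pairs $(u_i,y_i)$ are i.i.d. centered Gaussian with $\operatorname{Var}(u_i)=1$. Their squared correlation tends to $1-\lambda_0$, which gives the limit. ∎

### 4.2 Imitating the response with a fraction of the variables

**Theorem 2 (Imitation).** *Suppose that Assumption A holds and that $n\le m$. Fix $a\in(0,\lambda_0)$ and an integer $K\ge1$. Let $A$ contain each element of $R$ independently with probability $a$, independently of $\mathbf X$. There is a random vector $\mathbf y'$ with the following properties.*

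1. *Given $A$, it is drawn by an exchangeable mechanism that reads only the columns in $R\setminus A$.*
2. *It has the form $\mathbf Y+\delta\mathbf z$, where $\delta>0$ is fixed, $\mathbb E\|\mathbf Y\|^2\le Cn$, and $\mathbf z$ is standard Gaussian and independent of $(A,\mathbf X,\mathbf Y)$.*
3. *With $\mathbf y$ as in (1), $\ d_{\rm TV}\big((\mathbf X,\mathbf y),(\mathbf X,\mathbf y')\big)\le Cn\,(n/m)^K$.*

The proof is in Appendices A.1 and A.2. Its first step explains the constant. To preserve the mean of $\mathbf y$ given $\mathbf X$, each remaining column receives the effect $\nu_1/(1-a)$. This uses a variance of $\nu_1^2/(1-a)$, which is below the available $\nu_2+\sigma^2$ exactly when $a<\lambda_0$.

This first step is not enough once $n\gg\sqrt m$, because higher-order statistics detect the change. The proof deforms the leftover noise by a polynomial map that couples the rows and cancels these statistics to any fixed order.

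The next lemma turns an imitation into a lower bound. It uses the information argument of [23] to show that no selection rule can avoid $A$.

**Lemma 1.** *Let $n=o(m)$, let $a\in(0,1]$, and let $\mathcal K$ be a class of mechanisms. Suppose that there is a law $\mathbb P'$ of $(\omega,\mathbf X,\mathbf y')$ such that:*

- *$\omega$ is independent of $\mathbf X$ and determines a set $A$ containing each element of $R$ independently with probability $a$;*
- *given $\omega$, the mechanism belongs to $\mathcal K$ and its null set contains $A\cup([p]\setminus R)$;*
- *property 2 of Theorem 2 holds, and $d_{\rm TV}((\mathbf X,\mathbf y),(\mathbf X,\mathbf y'))\to0$.*

*Then every certificate valid over $\mathcal K$ satisfies (2) with $\lambda_0$ replaced by any $\lambda\le\min(1,a+\varepsilon/2)$. Every selection rule with FDR at most $q$ over $\mathcal K$ satisfies $\limsup\mathbb P(|\hat S|\ge\varepsilon m)\le q/a$.*

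*Proof.* We work under $\mathbb P'$. Data processing and the Gaussian maximum entropy bound give
$$I(A;\hat S)\le I(A;\mathbf y'\mid\mathbf X)\le\tfrac n2\log(1+C/\delta^2).$$
Let $Z=|\hat S\cap A|-a|\hat S\cap R|$. By the Donsker–Varadhan inequality and Hoeffding's lemma, for every $s>0$,
$$s\,\mathbb E'|Z|\le I(A;\hat S)+\log2+s^2m/8 .$$
Hence $\mathbb E'|Z|\le C\sqrt{mn}=o(m)$. Moreover,
$$|\hat S\cap\mathcal H_0|\ \ge\ |\hat S\setminus R|+a|\hat S\cap R|-|Z|\ \ge\ \lambda|\hat S|-\varepsilon m/2-|Z| .$$
Validity, applied conditionally on $\omega$, gives $\mathbb P'(\hat V<\lambda|\hat S|-\varepsilon m)\le\alpha+o(1)$.

On the event $|\hat S|\ge\varepsilon m$, the FDP is at least $a-|Z|/(\varepsilon m)$. FDR control therefore gives $a\,\mathbb P'(|\hat S|\ge\varepsilon m)\le q+o(1)$.

Both events depend only on the data and on the procedure's own randomness. Their probabilities change by $o(1)$ when $\mathbb P'$ is replaced by $\mathbb P$. ∎

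*Proof of Theorem 1 and Corollary 1.* Apply Theorem 2 with $K(1-\gamma)>1$ and with $a\in(0,\lambda_0)$ such that $a\ge\lambda_0-\varepsilon/2$. Lemma 1 gives (2). Taking $\hat V=q|\hat S|$ gives the first part of the corollary. The second part follows from the FDR statement of Lemma 1 by letting $a\uparrow\lambda_0$. ∎

### 4.3 Post hoc FDP control from independent samples

We now construct a bound that is valid for i.i.d. mechanisms. This subsection uses neither model (1) nor Assumption A. Choose functions $\mathbf r=(r_1,\dots,r_p)$ of a row such that
$$\mathbb E[r_j(\mathbf x)\mid\mathbf x_{-j}]=0,\qquad \mathbb E[\mathbf r\mathbf r^\top]\preceq\mathbf I_p .\tag{3}$$
Since the feature law is known, one can take suitably scaled conditional residuals. The quantity $\theta_j=\mathbb E[\operatorname{sign}(y)\,r_j(\mathbf x)]$ vanishes for $j\in\mathcal H_0$. We do not estimate the individual $\theta_j$. We estimate their power sums over a region, which limit how many of them can be zero.

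Fix a family $\mathcal R$ of regions and a degree $d\ge1$. Split the samples into $L=\lceil\log_2(2d|\mathcal R|/\alpha)\rceil$ disjoint blocks of size $N=\lfloor n/L\rfloor$, and assume that $N\ge2d$. For $R\in\mathcal R$, put
$$\mu_j=\sqrt N\,\theta_j,\qquad Q_k=\sum_{j\in R}\mu_j^k .$$
For $1\le k\le2d$, each block provides the unbiased estimate
$$U_k=N^{k/2}\binom Nk^{-1}\sum_{j\in R}\ \sum_{i_1<\dots<i_k}\ \prod_{l=1}^k\operatorname{sign}(y_{i_l})\,r_j(\mathbf x_{i_l}).$$
The inner sums are elementary symmetric polynomials, so they take $O(npd)$ operations in total. Following the median-of-means device [19], let $\hat Q_k$ be the median over blocks, and let $\hat Q_0=|R|$.

**Definition 2 (Moment bound).** Let
$$f_R(x)=4(8d)^d\big(\sqrt{|R|}+x^{1-1/(2d)}\big),\qquad \bar Q=\sup\big\{x\ge0:\ x\le\max(\hat Q_{2d},0)+f_R(x)\big\}.$$
Let $\zeta_R$ be the following value, truncated to $[0,|R|]$:
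$$\inf_{\mathbf c\in\mathbb R^{d+1},\ c_0=1}\ \Big\{\sum_{k,l=0}^dc_kc_l\,\hat Q_{k+l}+(d+1)f_R(\bar Q)\,\|\mathbf c\|^2\Big\}.\tag{4}$$
For $S\subset[p]$, interpolate as in [5, 9]:
$$V(S)=\min\Big(|S|,\ \min_{R\in\mathcal R}\big(\zeta_R+|S\setminus R|\big)\Big).$$

**Theorem 3 (Finite-sample validity).** *For every feature law, every $\mathbf r$ satisfying (3), and every i.i.d. mechanism,*
$$\mathbb P\big(\forall S\subset[p],\ |S\cap\mathcal H_0|\le V(S)\big)\ge1-\alpha .$$

*Proof.* Fix $R$ and $k\le2d$. The kernel of the U-statistic $N^{-k/2}U_k$, conditioned on $c$ of its arguments, is
$$h_c=\prod_{l=1}^c\operatorname{sign}(y_l)\ \sum_{j\in R}\theta_j^{k-c}\prod_{l=1}^c r_j(\mathbf x_l).$$
The responses factor out, so $\mathbb Eh_c^2$ is controlled by the feature law. Let $\mathbf G=\mathbb E[\mathbf r\mathbf r^\top]$. The matrix $(G_{jj'}^c)$ is a principal submatrix of $\mathbf G^{\otimes c}\preceq\mathbf I$. Hence
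$$\mathbb Eh_c^2\le\sum_{j,j'\in R}\theta_j^{k-c}\theta_{j'}^{k-c}G_{jj'}^c\le\sum_{j\in R}\theta_j^{2(k-c)} .$$
The Hoeffding decomposition [11] bounds the variance of a U-statistic by $\sum_{c=1}^k\binom kc^2\binom Nc^{-1}\mathbb Eh_c^2$. Since $\binom Nc\ge(N/c)^c$,
$$\operatorname{Var}U_k\le\sum_{c=1}^k\binom kc^2c^c\sum_{j\in R}\mu_j^{2(k-c)}\le(8d)^{2d}\sum_{j\in R}\big(1+\mu_j^{4d-2}\big)\le\frac{f_R(Q_{2d})^2}{16}.\tag{5}$$
The last step uses $\sum_j\mu_j^{4d-2}\le Q_{2d}^{2-1/d}$.

By Chebyshev's inequality, a block errs by more than $f_R(Q_{2d})$ with probability at most $1/16$. The median does so with probability at most $2^L16^{-L/2}=2^{-L}$. With probability at least $1-\alpha$, we therefore have $|\hat Q_k-Q_k|\le f_R(Q_{2d})$ for all $k\le2d$ and all $R\in\mathcal R$.

On this event $Q_{2d}\le\bar Q$, so all errors are at most $f_R(\bar Q)$. Since $(\sum_k|c_k|)^2\le(d+1)\|\mathbf c\|^2$, the objective in (4) is at least
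$$\sum_{k,l}c_kc_l\,Q_{k+l}=\sum_{j\in R}\Big(\sum_kc_k\mu_j^k\Big)^2\ge|R\cap\mathcal H_0| .$$
Finally, $|S\cap\mathcal H_0|\le|R\cap\mathcal H_0|+|S\setminus R|$. ∎

### 4.4 The optimal bound for independent samples

For power, no feature should be nearly determined by the others.

**Assumption B (Non-degeneracy).** The functions in (3) satisfy $\mathbb E[r_j(\mathbf x)\,x_j\mid\mathbf x_{-j}]=\kappa$ for all $j$, with a fixed $\kappa>0$.

For independent standardized features, take $\mathbf r=\mathbf x$. For Gaussian features with covariance $\boldsymbol\Sigma\succeq\kappa^2\mathbf I$, take $\mathbf r=\kappa\boldsymbol\Sigma^{-1}\mathbf x$.

For $d\ge1$, let $\lambda_d$ be the Christoffel function of $\nu$ at zero:
$$\lambda_d=\inf\Big\{\int P^2\,d\nu:\ P\text{ a polynomial of degree at most }d,\ P(0)=1\Big\}.$$
We have $\lambda_0\ge\lambda_1\ge\lambda_2\ge\cdots$. Taking $P(u)=(1-u^2/B^2)^k$ with $B$ large shows that $\lambda_d\to\nu(\{0\})$, the limiting proportion of zero effects in $R$.

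**Theorem 4 (Optimal bound).** *Consider model (1) under Assumption A.*

1. *Fix $d\ge1$. Suppose that Assumption B holds, that $R\in\mathcal R$, that $n\le m$, and that $n/(Lm^{1-1/(2d)})\to\infty$. Then $V(R)/m\le\zeta_R/m\le\lambda_d+o_P(1)$.*
2. *Fix $d\ge0$ and suppose that $n=o(m^{1-1/(2d+2)})$. Then every i.i.d.-valid certificate satisfies (2) with $\lambda_d$ in place of $\lambda_0$.*

The proofs are in Appendices A.3 and A.4. The procedure does not need to know $\nu$, $\sigma$, or which member of $\mathcal R$ is active.

For independent Gaussian features and $n=\lfloor m^\gamma\rfloor$, our results identify the smallest FDP that can be certified for a given region $R$:

| Sample size exponent | Exchangeably valid procedures | I.i.d.-valid procedures |
|---|---|---|
| $0<\gamma<1/2$ | $\lambda_0$ | $\lambda_0$ |
| $1/2<\gamma<3/4$ | $\lambda_0$ | $\lambda_1$ |
| $3/4<\gamma<5/6$ | $\lambda_0$ | $\lambda_2$ |
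| $1-\frac1{2d}<\gamma<1-\frac1{2d+2}$ | $\lambda_0$ | $\lambda_d$ |

## 5 Examples

The examples below are consequences of the theorems; we report no numerical experiments. Assumptions A and B are in force.

**A given region.** Take $\mathcal R=\{R\}$ and $q=0.1$. In each row below, $\lambda_0>q$. By Corollary 1, no exchangeably valid aggregation of Knockoffs has nontrivial power when $n\le m^\gamma$ with $\gamma<1$. The last column is the threshold given by Theorem 4. If $n$ is of larger order, $R$ is certified with probability tending to one. If $n$ is of smaller order, no i.i.d.-valid procedure certifies it with limiting probability above $\alpha$.

| Effects $\nu$ | $\sigma^2$ | $\lambda_0$ | Later values | Threshold |
|---|---|---|---|---|
| All equal to $1$ | $1/4$ | $0.2$ | $\lambda_1=0$ | $m^{1/2}$ |
| Uniform on $\{-1,1\}$ | any | $1$ | $\lambda_1=1,\ \lambda_2=0$ | $m^{3/4}$ |
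| Uniform on $[0,1]$ | $1/12$ | $0.4$ | $\lambda_d=(d+1)^{-2}$ | $m^{5/6}$ |

The zeros come from $P(u)=1-u$ and $P(u)=1-u^2$. The last row follows from the Legendre expansion, which gives $1/\lambda_d=\sum_{k=0}^d(2k+1)$. For independent features, the first row has the equal effects, the signal-to-noise ratio of $2$ and the level $q$ of the central simulation in [4]. Our regime differs from that simulation in having many more effects than samples.

**An unknown region.** Let $\mathcal R$ consist of the unions of at most $k$ boxes in a grid of $p$ voxels, so that $L=O(k\log p)$. Fix any $q\in(0,1)$. Among the regions $R'$ with $\zeta_{R'}\le q|R'|$, select one that maximizes $|R'|-\zeta_{R'}$, and select nothing if there is none. By Theorem 3, this rule controls the FDP for every i.i.d. mechanism.

Suppose that equal nonzero effects fill an unknown $R\in\mathcal R$, and that $k\sqrt m\log p\ll n\le m$. With $d=1$, Theorem 4 gives $\zeta_R=o_P(m)$, so $R$ is eligible with probability tending to one. When it is eligible and the event in the proof of Theorem 3 holds,
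$$|\hat S\cap R|\ge|\hat S|-\zeta_{\hat S}\ge m-\zeta_R .$$
The rule thus recovers almost the whole support with probability at least $1-\alpha-o(1)$. For fixed $k$ and $p$ polynomial in $m$, the number of discoveries can be of order $n^2$, up to logarithmic factors.

## 6 Discussion

When effects outnumber samples polynomially, we have found the exact limit of exchangeably valid FDP control for independent Gaussian features. The same lower bound holds for all designs satisfying Assumption A. Better statistics, more draws and step-down refinements cannot pass it as long as their guarantee rests on Knockoff symmetry. Under the usual Model-X assumptions it can be passed, with a saving in sample size that can be nearly quadratic.

These results have limits. The power statements are asymptotic and concern model (1). They do not apply when the relevant variables are few compared with $n$. The gain requires a family of candidate regions of moderate size, so it does not extend to arbitrarily scattered supports. The constants in Definition 2 are conservative, and the bound depends on the partition into blocks. We have not studied its sensitivity to errors in the feature law.

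Future work includes sharper constants, and the exact exchangeable limit for correlated features, for which we only prove a lower bound.

## A Proofs

Throughout, column indices range over $R$. We write $\mathbf v_j=\mathbf X_j/\sqrt m$ and $\eta=n/m\le1$. A dot denotes a derivative in $t$.

### A.1 Diagrams and their size

Give each column a mark $\omega_j=(\xi_j,b_j)$, where $b_j\in\{0,1\}$ indicates whether the column may be read. At time $t\in[0,1]$, the marks are i.i.d. with law $\rho_t=(1-t)\rho_0+t\rho_1$, where
$$\rho_0=\nu\otimes\delta_1,\qquad \rho_1=a\,\delta_{(0,0)}+(1-a)\,\delta_{(\nu_1/(1-a),\,1)} .$$
The marks are bounded and satisfy $\xi_j=b_j\xi_j$. The signed measure $\dot\rho=\rho_1-\rho_0$ annihilates both $1$ and $\xi$. Put
$$\bar b_t=\int b\,d\rho_t\ge1-a,\qquad s_t=\int\xi^2\,d\rho_t .$$
Let $\mathbf g\sim\mathcal N(0,\mathbf I_n)$. The marks, $\mathbf X$ and $\mathbf g$ are independent.

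We use two kinds of symmetric tensors, called *nodes*:

- $\mathbf T_{k,l}=\sum_jb_j\xi_j^l\,\mathbf v_j^{\otimes k}$, for $k\ge3$ and $0\le l\le k$, with degree $k$ and weight $k-2$;
- $\mathbf M_t=\sum_jb_j\mathbf v_j^{\otimes2}-\bar b_t\mathbf I_n$, with degree $2$ and weight $1$.

A node of degree $k$ has $k$ legs, one for each tensor index. Every node satisfies
$$\text{degree}\ \ge\ \text{weight}+1.\tag{6}$$

A *diagram* is a nonempty finite collection of nodes in which each leg is either joined to another leg by an edge, contracted with $\mathbf g$, or left open. Loops are allowed, and the resulting multigraph must be **connected**. The value of the diagram is the tensor obtained by summing over one row index for each edge. Its *order* is the number of open legs, which are numbered. Its *weight* is the sum of the weights of its nodes. There are finitely many diagrams of each order and weight.

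**Lemma 2.** *Under Assumption A, let $\Gamma$ be a diagram of weight $w$. Uniformly in $t$,*
$$|\mathbb E\,\Gamma|\le C_\Gamma\,n\,\eta^{w/2}\quad\text{if $\Gamma$ has order }0,\qquad\quad \mathbb E\|\Gamma\|^2\le C_\Gamma\,n\,\eta^{w}\quad\text{if $\Gamma$ has order at least }1 .$$

*Proof.* Joining two copies of $\Gamma$ along their open legs gives a connected diagram of order $0$ and weight $2w$. It therefore suffices to prove the first bound, which is a moment count of the kind used for sample covariance matrices.

Integrating out $\mathbf g$ by Wick's formula pairs the $\mathbf g$-legs into edges. We may thus assume that every leg belongs to an edge.

Write $\mathbf M_t=\mathbf M^\circ+(\hat b-\bar b_t)\mathbf I_n$, where
$$\mathbf M^\circ=\sum_jb_j\big(\mathbf v_j^{\otimes2}-\mathbf I_n/m\big),\qquad \hat b=\frac1m\sum_jb_j .$$
Choosing the second term at a node removes that node and splices its edges. This preserves connectedness and lowers the weight by one. If every node is removed, the remaining value is $\operatorname{tr}\mathbf I_n=n$. Moreover, $\mathbb E|\hat b-\bar b_t|^k\le Cm^{-k/2}\le C\eta^{k/2}$ for each fixed $k$. It is thus enough to prove the bound with $\mathbf M^\circ$ in place of $\mathbf M_t$, conditionally on the marks and uniformly in them.

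Let $e$ be the number of edges. The value of the diagram is $m^{-e}$ times a sum over a row index for each edge and a column index for each node. Each summand is a bounded coefficient times a product of $2e$ entries of $\mathbf X$, one for each leg. At an $\mathbf M^\circ$ node, the product of the two entries is centered.

Expand the expectation by the moment–cumulant formula, as a sum over partitions of the legs. Blocks of size one vanish, so there are at most $e$ blocks. By inclusion–exclusion, centering removes exactly the partitions in which the two legs of some $\mathbf M^\circ$ node form a block.

Fix one of the remaining partitions. Declare two edges related if they have legs in a common block, and do the same for nodes. The transitive closures give $\ell$ classes of edges and $c$ clusters of nodes.

Since the rows are independent, the row index must be constant on each class. This leaves $n^\ell$ choices. In each cluster, choose a root node and order the blocks so that each one meets a node already reached. Sum over the column indices in the reverse order. By Assumption A, each block contributes at most a constant, and the root contributes $m$. The partition therefore contributes at most $Cn^\ell m^{c-e}$.

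Two inequalities finish the count.

- Form a bipartite graph on classes and clusters, with one link for each block. It is connected because the diagram is connected. Hence $\ell+c\le e+1$.
- In each cluster, the total degree is at least the total weight plus $2$. For two or more nodes this follows from (6). A single node cannot be an $\mathbf M^\circ$ node, since its legs would form a block, so it satisfies the claim with equality. Summing over clusters gives $2e\ge w+2c$.

Thus $n^\ell m^{c-e}\le n\,\eta^{e-c}\le n\,\eta^{w/2}$. ∎

### A.2 Proof of Theorem 2

Since $a<\lambda_0$, both $s_0=\nu_2$ and $s_1=\nu_1^2/(1-a)$ are smaller than $\nu_2+\sigma^2$. Choose $\delta>0$ such that
$$\tau_t^2=\nu_2+\sigma^2-\delta^2-s_t>0\quad\text{on }[0,1].$$
Let $\mathcal G$ be the finite set of diagrams of order $1$ and weight less than $2K$. Define
$$\mathbf Y_t=\sum_j\xi_j\mathbf v_j+\tau_t\mathbf g+\boldsymbol\Psi_t,\qquad \boldsymbol\Psi_t=\sum_{\Gamma\in\mathcal G}c_\Gamma(t)\,\Gamma .$$
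The coefficients $c_\Gamma$ are $C^1$ functions with $c_\Gamma(0)=0$, to be chosen in Step 4. They will not depend on $n$ or $m$. Let $\mathbf z$ be a further independent standard Gaussian vector.

At $t=0$, the vector $\mathbf Y_0+\delta\mathbf z$ follows model (1). At $t=1$, put $\mathbf y'=\mathbf Y_1+\delta\mathbf z$ and $A=\{j\in R:b_j=0\}$. The set $A$ determines the marks, and $\mathbf y'$ reads only the columns in $R\setminus A$. Permuting the rows of $(\mathbf X,\mathbf g,\mathbf z)$ permutes $\mathbf y'$ in the same way, so property 1 holds. Property 2 follows from Assumption A with $k=2$ and from Lemma 2.

For property 3, let $|\varphi|\le1$ be measurable and put $h(\mathbf u)=\mathbb E_{\mathbf z}\,\varphi(\mathbf X,\mathbf u+\delta\mathbf z)$. Bessel's inequality for Hermite polynomials gives
$$\|\nabla^rh(\mathbf u)\|\le\sqrt{r!}\,\delta^{-r}\qquad\text{for all }r,\ \mathbf u,\ \mathbf X .\tag{7}$$
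It suffices to choose the $c_\Gamma$ so that $\frac d{dt}\mathbb Eh(\mathbf Y_t)=O(n\eta^K)$, uniformly in $\varphi$ and $t$. Below, derivatives of $h$ are evaluated at $\mathbf Y_t$. Since $\mathbf Y_t$ is a polynomial in variables that have all moments, (7) justifies the differentiations and integrations by parts.

**Step 1: differentiating the law of the marks.** Let $\Delta_jF$ denote the change in $F$ when $\omega_j$ is replaced by $\omega'=(\xi',b')$. For a family $F_j$ depending on $\omega'$, put
$$\mathcal S[F_j]=\sum_j\frac{b_j}{\bar b_t}\int F_j\ \dot\rho(d\omega') .$$
By the product rule, the variation of the law of the marks contributes
$$\sum_j\mathbb E\int F|_{\omega_j=\omega'}\ \dot\rho(d\omega')$$
to $\frac d{dt}\mathbb EF$. The $j$-th integral does not depend on $\omega_j$, so inserting the factor $b_j/\bar b_t$ does not change its expectation. We may also subtract $F$ inside the integral, since $\dot\rho$ has total mass zero. The contribution is therefore $\mathbb E\,\mathcal S[\Delta_jF]$. The factor $b_j$ is what keeps the discarded columns out of the correction.

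Take $F=h(\mathbf Y_t)$ and apply Taylor's formula:
$$\frac d{dt}\mathbb Eh(\mathbf Y_t)=\mathbb E\big\langle\dot\tau_t\mathbf g+\partial_t\boldsymbol\Psi_t,\nabla h\big\rangle+\sum_{r=1}^{2K+1}\frac1{r!}\,\mathbb E\big\langle\mathcal S[(\Delta_j\mathbf Y_t)^{\otimes r}],\nabla^rh\big\rangle+\mathrm{Rem}.\tag{8}$$
By (7),
$$|\mathrm{Rem}|\le C\,\mathbb E\sum_jb_j\int\|\Delta_j\mathbf Y_t\|^{2K+2}\,|\dot\rho|(d\omega') .$$

**Step 2: writing (8) with diagrams.** Regard $\sum_j\xi_j\mathbf v_j$ as a *linear node* with degree $1$, exponent $l=1$ and weight $0$. It also satisfies (6). Give $\mathbf M_t$ the exponent $l=0$.

By multilinearity, $\Delta_j\Gamma$ is a sum over the nonempty sets of nodes of $\Gamma$. In each term, every chosen node, of degree $k$ and exponent $l$, is replaced by
$$\big(b'\xi'^{\,l}-b_j\xi_j^l\big)\,\mathbf v_j^{\otimes k}.$$
Call these nodes *pinned*. In each term of the expansion of $(\Delta_j\mathbf Y_t)^{\otimes r}$, each of the $r$ factors has at least one pinned node.

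Applying $\mathcal S$ merges all pinned nodes into the single tensor $\sum_jb_jP_t(\xi_j)\mathbf v_j^{\otimes D}$. Here $D$ is their total degree, and $P_t$ is a polynomial of degree at most $D$ with coefficients continuous in $t$. The resulting graph is connected.

If $D\ge3$, we obtain a linear combination of diagrams. The merged node has weight $D-2$, which is at least the total weight of the pinned nodes. Indeed, equality holds when there is one pinned node, and (6) applies when there are several. So merging never lowers the weight.

There are exactly three cases with $D\le2$.

- *One linear node, with $r=1$.* This term vanishes, because $\dot\rho$ annihilates $1$ and $\xi'$.
- *One $\mathbf M_t$ node of some $\Gamma$, with $r=1$.* The merged tensor is $(\dot{\bar b}_t/\bar b_t)\sum_jb_j\mathbf v_j^{\otimes2}$. In $\partial_t\boldsymbol\Psi_t$, differentiating the same node replaces it by $-\dot{\bar b}_t\mathbf I_n$. The two tensors add up to $(\dot{\bar b}_t/\bar b_t)\mathbf M_t$, so together the two terms give a multiple of $c_\Gamma\Gamma$. This uses all of $\partial_t\boldsymbol\Psi_t$ except $\sum_\Gamma\dot c_\Gamma\Gamma$.
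- *Two linear nodes, with $r=2$.* With the factor $1/2$, this term is $\frac{\dot s_t}{2\bar b_t}\mathbf M_t+\frac{\dot s_t}2\mathbf I_n$.

Gaussian integration by parts gives
$$\dot\tau_t\,\mathbb E\langle\mathbf g,\nabla h\rangle=\dot\tau_t\,\mathbb E\big\langle\tau_t\mathbf I_n+\nabla_{\mathbf g}\boldsymbol\Psi_t,\nabla^2h\big\rangle .$$
Since $\tau_t\dot\tau_t=-\dot s_t/2$, the two multiples of $\mathbf I_n$ cancel. Differentiating a diagram in $\mathbf g$ opens one of its $\mathbf g$-legs, and so yields diagrams of the same weight.

The merging argument also applies to the bound on $\mathrm{Rem}$, with $|\dot\rho|$ in place of $\dot\rho$ and with the open legs joined in pairs. There $D\ge2K+2$, so we obtain diagrams of order $0$ and weight at least $2K$. By Lemma 2, $\mathrm{Rem}=O(n\eta^K)$.

We have shown that
$$\frac d{dt}\mathbb Eh(\mathbf Y_t)=\sum_{\Gamma\in\mathcal G}\dot c_\Gamma\,\mathbb E\langle\Gamma,\nabla h\rangle+\sum_{r=1}^{2K+1}\mathbb E\langle\mathbf A_r,\nabla^rh\rangle+O(n\eta^K),\tag{9}$$
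where $\mathbf A_r$ is a finite combination of diagrams of order $r$. These combinations are *graded*, in the following sense:

- the coefficient of each diagram is a polynomial in the $c_\Gamma$, continuous in $t$ and independent of $n$, $m$ and $\varphi$;
- if the diagram has weight $w$, each monomial $c_{\Gamma_1}\cdots c_{\Gamma_k}$ in this coefficient, with $k\ge0$, satisfies $\sum_i\text{weight}(\Gamma_i)\le w$.

**Step 3: reducing the order.** Let $\mathbf A$ be a diagram of order $r\ge2$. Write $i$ for its first index and $J$ for the others. The chain rule gives
$$\partial_{g_i}\big[\partial_Jh(\mathbf Y_t)\big]=\tau_t\,\partial_i\partial_Jh+\sum_{i'}(\partial_{g_i}\Psi_{t,i'})\,\partial_{i'}\partial_Jh .$$
Multiply by $A_{iJ}$, sum over $i$ and $J$, and integrate by parts in $\mathbf g$. This gives
$$\tau_t\,\mathbb E\langle\mathbf A,\nabla^rh\rangle=\mathbb E\langle\mathbf A',\nabla^{r-1}h\rangle-\mathbb E\langle\mathbf A'',\nabla^rh\rangle,\tag{10}$$
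where
$$A'_J=\sum_i\big(g_iA_{iJ}-\partial_{g_i}A_{iJ}\big),\qquad A''_{i'J}=\sum_iA_{iJ}\,\partial_{g_i}\Psi_{t,i'} .$$

In $\mathbf A'$, the first open leg either becomes a $\mathbf g$-leg or is joined to a former $\mathbf g$-leg. So $\mathbf A'$ is a combination of diagrams of order $r-1$ and of the same weight as $\mathbf A$.

In $\mathbf A''$, that leg is joined to a former $\mathbf g$-leg of some $\Gamma\in\mathcal G$, with coefficient $c_\Gamma$. The result is connected and has order $r$. Its weight is $\text{weight}(\mathbf A)+\text{weight}(\Gamma)$. Thus (10) preserves the grading.

Apply (10) repeatedly to every diagram of order at least $2$ and weight less than $2K$. Each application lowers the order or raises the weight, so the process stops. By (7) and Lemma 2, each diagram of weight at least $2K$ contributes $O(\sqrt n\,\eta^K)$. All other remaining diagrams belong to $\mathcal G$. Hence (9) becomes
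$$\frac d{dt}\mathbb Eh(\mathbf Y_t)=\sum_{\Gamma\in\mathcal G}\big(\dot c_\Gamma+B_\Gamma(t,\mathbf c)\big)\,\mathbb E\langle\Gamma,\nabla h\rangle+O(n\eta^K),\tag{11}$$
with graded coefficients $B_\Gamma$. The implied constant depends on $\mathbf c$ only through $\sup_t\|\mathbf c(t)\|$.

**Step 4: choosing the coefficients.** Consider the system
$$\dot c_\Gamma=-B_\Gamma(t,\mathbf c),\qquad c_\Gamma(0)=0 .$$
All weights are at least $1$. By the grading, if $\Gamma$ has weight $w$, each monomial of $B_\Gamma$ is either a single coefficient of weight $w$ or involves only coefficients of smaller weight.

Once the smaller weights are determined, the equations of weight $w$ therefore form an inhomogeneous linear system with continuous coefficients. By induction on $w$, there is a $C^1$ solution on all of $[0,1]$. It does not depend on $n$, $m$ or $\varphi$.

With this choice, the sum in (11) vanishes. Integrating over $t$ and taking the supremum over $\varphi$ proves property 3. ∎

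### A.3 Proof of Theorem 4, part 1

Condition on $\boldsymbol\xi$, and put $\beta_j=\xi_j/\sqrt m$ and $T=\sum_j\beta_jx_j$. Let $F(u)=\mathbb E\operatorname{sign}(u+\sigma z)$ with $z\sim\mathcal N(0,1)$. The function $F'$ is positive and continuous, and $F'$ and $F''$ are bounded.

Expand $F(T)$ around $T-\beta_jx_j$, which depends only on $\mathbf x_{-j}$. By (3), Assumption B and the bounded fourth moments,
$$\theta_j=\mathbb E[F(T)\,r_j]=\kappa\beta_j\,\mathbb EF'(T-\beta_jx_j)+O(\beta_j^2)=\kappa\beta_j\,\mathbb EF'(T)+O(1/m).$$
Assumption A gives $\mathbb ET^2\le C$, so $\mathbb EF'(T)$ lies between two positive constants. Hence, uniformly in $j$,
$$\mu_j=\chi\,\big(\xi_j+O(m^{-1/2})\big),\qquad \chi=\kappa\,\mathbb EF'(T)\sqrt{N/m}\ \asymp\ \sqrt{N/m}.$$
In particular, $\chi\le C$.

Put $W=m\chi^{2d}$. The condition on $n$ says that $W/\sqrt m\to\infty$. Since $Q_{2d}\le CW$, we have $f_R(Q_{2d})=o(W)$.

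By (5) and Markov's inequality for the number of deviating blocks, $|\hat Q_k-Q_k|$ exceeds $u\,f_R(Q_{2d})$ with probability at most $1/(8u^2)$. Thus $\hat Q_k-Q_k=o_P(W)$ for all $k\le2d$. It follows that $\bar Q=O_P(W)$ and $f_R(\bar Q)=o_P(W)$.

Fix a polynomial $P(u)=\sum_{k\le d}p_ku^k$ with $p_0=1$, and use $c_k=p_k\chi^{-k}$ in (4). Then $\|\mathbf c\|^2\le C\chi^{-2d}=Cm/W$, so
$$\zeta_R\le\sum_jP(\mu_j/\chi)^2+o_P(m)=m\int P^2\,d\nu+o_P(m).$$
Choosing $P$ nearly optimal finishes the proof. ∎

### A.4 Proof of Theorem 4, part 2

There is nothing to prove if $\lambda_d=0$. Otherwise, fix $a\in(0,\lambda_d)$ with $a\ge\lambda_d-\varepsilon/2$.

**Step 1: matching moments.** We construct a compactly supported probability measure $\nu'$ with $\nu'(\{0\})\ge a$ and $\nu'_2<\nu_2+\sigma^2$, whose moments agree with those of $\nu$ up to order $2d+1$.

For $d=0$, take $\nu'=a\delta_0+(1-a)\delta_{\nu_1/(1-a)}$. For $d\ge1$ and $\lambda_d=\nu(\{0\})$, take $\nu'=\nu$.

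In the remaining case, $\nu$ has more than $d$ nonzero support points. The functional $\Lambda(P)=\int P\,d\nu-aP(0)$ then satisfies
$$\Lambda(P^2)\ge(1-a/\lambda_d)\int P^2\,d\nu>0$$
for every nonzero $P$ of degree at most $d$. Equip these polynomials with the inner product $\Lambda(PP')$, and define a symmetric operator $J$ by $\langle JP,P'\rangle=\Lambda(uPP')$.

We have $J^k1=u^k$ for $k\le d$, and hence $\langle J^k1,1\rangle=\Lambda(u^k)$ for $k\le2d+1$. Take $\nu'$ to be $a\delta_0$ plus the spectral measure of $J$ at the vector $1$.

**Step 2: total variation.** Let the $\xi_j$ be i.i.d. with law $(1-t)\nu+t\nu'$, and let $s_t$ be the second moment of this law. Put $\sigma_t^2=\nu_2+\sigma^2-s_t$, which is bounded away from zero, and
$$\mathbf y_t=\sum_j\xi_j\mathbf v_j+\sigma_t\mathbf z .$$
Fix $\mathbf X$ and a measurable $|\varphi|\le1$. Differentiating, and applying the Gaussian shift formula, gives $\frac d{dt}\mathbb E\varphi(\mathbf y_t)=\mathbb E[\varphi(\mathbf y_t)Z_t]$, where
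$$Z_t=\sum_j\int e^{\langle\mathbf z,\mathbf w_j\rangle-\|\mathbf w_j\|^2/2}\,(\nu'-\nu)(d\xi')-\frac{\dot s_t}{2\sigma_t^2}\big(\|\mathbf z\|^2-n\big),\qquad \mathbf w_j=\frac{(\xi'-\xi_j)\mathbf v_j}{\sigma_t}.$$
Expanding in Hermite polynomials of $\mathbf z$ yields
$$\mathbb E_{\mathbf z}Z_t^2=\frac{\dot s_t^2}{2\sigma_t^4}\Big\|\sum_j\mathbf v_j^{\otimes2}-\mathbf I_n\Big\|^2+\sum_{k\ge3}\frac1{k!\,\sigma_t^{2k}}\Big\|\sum_j\phi_k(\xi_j)\,\mathbf v_j^{\otimes k}\Big\|^2 .\tag{12}$$
Here $\phi_k(\xi)=\int(\xi'-\xi)^k\,(\nu'-\nu)(d\xi')$. This function vanishes for $k\le2d+1$, and $|\phi_k(\xi_j)|\le C^k$ for all $k$.

The first term of (12) is zero if $d\ge1$. If $d=0$, Lemma 2 applied to $\mathbf M_0$ bounds its expectation over $\mathbf X$ by $Cn^2/m$, which tends to zero.

Let $k_0=\max(3,2d+2)$. For every fixed $k$, $\mathbb P(\max_j\|\mathbf v_j\|>1)\le Cm\eta^k$, and this tends to zero for $k$ large. Outside that event, the series in (12) is at most $C\sum_{j,l}|\langle\mathbf v_j,\mathbf v_l\rangle|^{k_0}$, uniformly in $t$ and $\boldsymbol\xi$.

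Each $m\langle\mathbf v_j,\mathbf v_l\rangle$ is a sum of $n$ i.i.d. variables with mean $\operatorname{Cov}(x_j,x_l)$ and bounded moments. The Marcinkiewicz–Zygmund inequality and Assumption A give
$$\mathbb E\sum_{j,l}|\langle\mathbf v_j,\mathbf v_l\rangle|^{k_0}\le C\Big(\frac{n^{k_0}}{m^{k_0-1}}+\frac{n^{k_0/2}}{m^{k_0-2}}\Big).$$
This tends to zero, because $n^{k_0}=o(m^{k_0-1})$ and $k_0\ge3$.

By Cauchy–Schwarz, the total variation distance between $\mathbf y_0$ and $\mathbf y_1$ given $\mathbf X$ tends to zero in probability. It is bounded by $1$, so $d_{\rm TV}((\mathbf X,\mathbf y_0),(\mathbf X,\mathbf y_1))\to0$.

**Step 3: conclusion.** The vector $\mathbf y_0$ follows model (1). Given $\boldsymbol\xi$, the vector $\mathbf y_1$ comes from an i.i.d. mechanism whose null set contains $A=\{j\in R:\xi_j=0\}$ and $[p]\setminus R$. Property 2 of Theorem 2 holds with $\delta=\sigma_1$. Lemma 1, with inclusion probability $\nu'(\{0\})\ge\lambda_d-\varepsilon/2$, gives the claim. ∎
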